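\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}

\title{Beyond Dimensionality Collapse:\\ A Sharp Measurement Threshold for Infinite-Horizon Forecasting of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how many adaptive linear measurements per step are needed to follow a low-dimensional chaotic system indefinitely at a fixed noise level. The state is a unit-norm localized pattern on $M$ pixels, carried by a uniformly hyperbolic attractor and observed in noise of variance $\sigma^2$. Local information bounds suggest that the answer is independent of $M$. We prove that it is a power of $M$ and identify the power. For volume-preserving dynamics and all $\sigma$ below a constant independent of $M$, the critical number is $M^{1/(1+\rho)+o(1)}$, where $L(\rho)=\rho/(2\sigma^2(1+\rho))$ and $L$ is the moment Lyapunov exponent of the unstable Jacobian. For hyperbolic automorphisms of the two-torus with entropy $h$, it is $M^{\min(1,2h\sigma^2)+o(1)}$ at every noise level. Above the threshold, adaptively placed point sensors reproduce the complete noisy record. Below it, no policy asymptotically improves on the zero forecast. With one measurement per step, the critical signal-to-noise ratio has order $\log M$. The upper bound in this last statement extends to all bi-Lipschitz systems on sets of bounded local dimension.
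\end{abstract}

\section{INTRODUCTION}

Adaptive observation rests on the idea that only a few directions in a large state space matter for the future. Trevisan and Uboldi (2004) target observations at the unstable subspace, and Bocquet et al.\ (2017) prove that Kalman covariances collapse onto the unstable--neutral subspace for linear dynamics. Law et al.\ (2016) find numerically that adapting to the dynamics sharply reduces the number of observations required. Naumer and Kamalabadi (2023) cast the idea as experimental design. They select one linear functional per step to minimize the Cram\'er--Rao lower bound (CRLB) for forecasting. In their limit cycle experiment, the resulting bound stays nearly constant as the ambient dimension grows. They also apply the method to a chaotic system, which lies outside their theory, and aim the sensor with a state estimate. This raises the question answered here: does the independence from ambient dimension hold for the true error of a chaotic system, when the sensor must be aimed using its own past readings?

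The existing nonlinear theory concerns other regimes. Sanz-Alonso and Stuart (2015) and Paulin et al.\ (2019) prove accuracy and asymptotic optimality for a fixed system and sensor as the noise vanishes. Hen and Merhav (2004) bound a noise threshold for completely observed chaotic sequences. Li et al.\ (2026) give information-rate conditions for unstable linear systems, and McCulloch and Nahum (2026) study tracking transitions for a diffusing target. In sparse sensing, adaptivity gains at most a logarithmic factor in minimax risk for a static signal (Arias-Castro et al., 2013). For moving sparse signals, Newstadt et al.\ (2015) give policies and oracle bounds. Castro and T\'anczos (2019) give limits for detection and mention tracking as a harder goal. We know of no earlier matching bounds on the number of adaptive measurements needed for indefinite tracking in high ambient dimension.

The answer is governed by two rare events that the CRLB does not see. A burst of noise can hide the state while chaos spreads it over more locations than the sensors can cover. The state then remains lost until it happens to cross a sensor. We compute the best possible exponent for each event, and the threshold lies where they balance.

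The burst mechanism comes from coding theory. It produces the Pareto law of sequential decoding (Jacobs and Berlekamp, 1967) and the loss of the correct path in limited-search decoding (Anderson, 1989; Zigangirov and Johannesson, 1996). For constant expansion, our $\rho$ is the Pareto exponent of the infinite-bandwidth Gaussian channel. We model a burst by attenuating the signal, as Sahai (2006) does for that channel. In those works the decoder has the whole channel output. Here the limit is on the data, so the converse must cover all linear functionals, unlimited computation, and all ways of searching for a lost state.

\subsection*{Contributions}
\begin{itemize}
\item We prove an all-or-nothing threshold in the number of measurements, with its exact exponent, for every mixing hyperbolic attractor at fixed small noise (Theorem~\ref{thm:main}). For automorphisms of the two-torus we cover all noise levels.
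\item We show that above the threshold the selected data can replace the complete record in any forecasting algorithm with moderately long memory (Corollary~\ref{cor:record}).
\item We show that the critical signal-to-noise ratio for $q$ adaptive measurements has order $\log M/\log(q+1)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound needs no hyperbolicity and no prior, and it gives the error $O(\sigma^2)$ that the CRLB suggests.
\end{itemize}

\section{PROBLEM FORMULATION}

\paragraph{System Model}
Let $\varphi$ be the sampled dynamics on a compact invariant set $\A$ in the unit ball of $\R^M$. We observe
\[
x_{t+1}=\varphi(x_t),\qquad z_t=x_t+\sigma\xi_t,\qquad y_t=U_t^\top z_t,\qquad t\ge0,
\]
where the $\xi_t$ are independent standard Gaussian vectors. We call $(z_t)$ the \emph{complete record}. The system is \emph{$(\Lambda,r,d)$-regular}, for $r\le1$ and an integer $d\ge1$, if $\varphi$ is $\Lambda$-bi-Lipschitz and the following holds. For $x\in\A$ and $0<\varrho'\le\varrho\le r$, every $\varrho'$-separated subset of $\A\cap B(x,\varrho)$ has at most $(2\varrho/\varrho')^d$ points.

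\paragraph{Localized Chaotic Patterns}
Let $g$ be a $C^2$ diffeomorphism of an open subset of $\T^K$ onto its image. Let $\Omega$ be a topologically mixing, uniformly hyperbolic attractor of $g$, with unstable bundle $E^u$ of dimension $d_u\ge1$. Write $\mu$ for its Sinai--Ruelle--Bowen measure and $h$ for the entropy of $\mu$. Divide $\T^K$ into $M=\delta^{-K}$ cubes of side $\delta$, called pixels. The \emph{pattern model} is
\[
w_0\sim\mu,\qquad w_t=g^t w_0,\qquad x_t=F(w_t)\in\R^M .
\]
Here $\|F(w)\|=1$, the vector $F(w)$ is supported on pixels within $C_F\delta$ of $w$, and
\begin{equation}\label{eq:F}
C_F^{-1}\min\{1,\operatorname{dist}(w,w')/\delta\}\le\|F(w)-F(w')\|\le C_F\operatorname{dist}(w,w')/\delta .
\end{equation}
An example is $F_i(w)=\prod_{l=1}^K\psi(w_{(l)}/\delta-i_l)$, taken periodically, with $\psi(t)=\cos(\pi t/2)1_{|t|\le1}$. Thus $x_t$ is the image of a chaotically moving spot. We fix $g$ and $C_F$ and let $M$ grow. By \eqref{eq:F} and a volume count, $\varphi=FgF^{-1}$ is regular on $\A=F(\Omega)$ with constants independent of $M$, and $O(M)$ balls of radius $r$ cover $\A$. The local estimation problem therefore does not become harder with $M$.

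\paragraph{Measurement Family}
A \emph{$q$-policy} chooses a matrix $U_t$ with at most $q\le M$ orthonormal columns, using the earlier readings and independent randomness. It knows the model. The case $q=1$ is the family of Naumer and Kamalabadi (2023) with Gaussian noise. A policy is \emph{nonadaptive} if its choices ignore the readings.

\paragraph{Forecasting Objective}
Measurements continue indefinitely. For estimates $\hat x_t$ based on the readings up to time $t$, the average cost is
\[
\mathcal R=\liminf_{t\to\infty}\frac1t\sum_{j<t}\E\|x_j-\hat x_j\|^2 .
\]
A forecast issued before time $t$ is such an estimate, so lower bounds on $\mathcal R$ hold at every lead time. Conversely, advancing an estimate in $\A$ by $\tau$ steps multiplies its squared error by at most $\Lambda^{2\tau}$. In the pattern model, the zero forecast has $\mathcal R=1$.

\begin{table}[t]
\centering
\begin{tabular}{lll}
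\toprule
Measurements & Requirement & Status\\
\midrule
$q$ adaptive, fixed small $\sigma$ & $q=M^{1/(1+\rho)+o(1)}$ & exact exponent\\
$q$ adaptive & $\sigma^{-2}\asymp\log M/\log(q+1)$ & exact order\\
$q$ nonadaptive & $q\sigma^{-2}\gtrsim M/\log M$ & necessary\\
\bottomrule
\end{tabular}
\caption{Thresholds in the pattern model when $\mu$ is Lebesgue measure.}
\end{table}

\section{THE MEASUREMENT THRESHOLD}\label{sec:threshold}

This section concerns the pattern model. Put $\Gamma=1/(2\sigma^2)$ and
\[
J_k(w)=\bigl|\det Dg^k(w)|_{E^u}\bigr|,\qquad L(\beta)=\lim_{k\to\infty}\frac1k\log\int J_k^\beta\,d\mu .
\]
The function $L$ is convex, with $L(0)=0$ and $L'(0)=h$. Hence $(1+\beta)L(\beta)/\beta$ increases strictly from $h$ to infinity on $\beta>0$. When $\Gamma>h$, we define $\rho>0$ and $\theta$ by
\begin{equation}\label{eq:rho}
L(\rho)=\frac{\rho}{1+\rho}\,\Gamma,\qquad \theta=\frac1{1+\rho}.
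\end{equation}
For a measure $\nu$, let $\omega_\nu(q)$ be the largest total mass of $q$ pixels. Write $\omega=\omega_\mu$, and note that $\omega(q)\ge q/M$. Informally, the best policy loses the state at rate $q^{-\rho}$ and finds it at rate $\omega(q)$.

Choose $1<b_-\le b_+$ such that $C^{-1}b_-^k\le\|Dg^kv\|\le Cb_+^k$ for unit vectors $v\in E^u$. Set $\kappa=d_u\log b_-/\log b_+$. We call $\sigma$ \emph{admissible} if $\Gamma>h$ and either
\[
\rho>\max(3,K/\kappa)\qquad\text{or}\qquad g\text{ is a hyperbolic automorphism of }\T^2 .
\]
Every $\sigma$ below a constant depending only on $g$ is admissible.

Constants $c,C>0$ never depend on $M$, $q$ or the policy. They may depend on $\sigma$ only in statements that fix $\sigma$. We take $M$ large and set $n=\lceil C_0\log M\rceil$ for a large constant $C_0$. All proofs appear in the appendix.

\subsection{Losing The Trajectory}

The first lemma shows that general functionals capture little more energy than point sensors.

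\begin{lemma}[Proof: See Appendix~\ref{app:basic}]\label{lem:capture}
For every finite measure $\nu$ and every orthogonal projection $\Pi$ of rank at most $q+1$, we have $\int\|\Pi F\|^2d\nu\le C\omega_\nu(q)$.
\end{lemma}

A \emph{$\delta$-disc} is a ball of radius $\delta$ in an unstable leaf. Uncertainty of this size spreads exponentially.

\begin{lemma}[Proof: See Appendix~\ref{app:basic}]\label{lem:spread}
Let $w_0$ be uniform on a $\delta$-disc with center $w^0$, and let $Q_j$ be the largest probability that $w_j$ lies in a given pixel. Then $Q_j\le C\max(b_-^{-j},\delta)^{d_u}$ for $j\ge0$. There is also a constant $c_0>0$ such that $Q_j\le C/J_j(w^0)$ whenever $b_+^j\delta\le c_0$.
\end{lemma}

Let $e_t$ be a unit vector parallel to $\hat x_t$, and define the \emph{skill} $s_t=\langle e_t,x_t\rangle^2\in[0,1]$. Then $\|x_t-\hat x_t\|^2\ge1-s_t$. An \emph{escape of length $T$} is the event
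\[
B=\Bigl\{\textstyle\sum_{j=1}^T s_j\le5n\Bigr\}.
\]
Fix a Markov partition of $\Omega$. Given the itinerary up to time $0$, the point $w_0$ is distributed on a piece of unstable leaf called a \emph{plaque}. In the next two lemmas, the policy may begin observing at any negative time.

\begin{lemma}[Proof: See Appendix~\ref{app:basic}]\label{lem:renewal}
Let $T\le M$ and $\sigma\ge1/M$. Suppose that $P(B)\ge p$ for almost every plaque law of $w_0$, every $q$-policy and every estimator. Then every $q$-policy and estimator has $\mathcal R\ge1-Cn/(pT)$.
\end{lemma}

An escape is forced by noise that attenuates the signal by a factor $\alpha$ for $k$ steps.

\begin{lemma}[Proof: See Appendix~\ref{app:escape}]\label{lem:escape}
Fix $\sigma,\gamma>0$ and $\alpha\in(0,1)$. Let $w_0$ be uniform on a $\delta$-disc with center $w^0$ inside a plaque. Let $k\le n$ and $T\omega(q)\le M^{-\gamma}$, and assume one of the following:
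\begin{enumerate}
\item[(a)] $b_+^k\delta\le c_0$ and $\min\{J_k(w^0),\delta^{-\kappa}\}\ge qM^{3\gamma}e^{\alpha^2\Gamma k}$;
\item[(b)] $g$ is a hyperbolic automorphism of $\T^2$ and $\min\{M,e^{(h-\alpha^2\Gamma)k}\}\ge qM^{3\gamma}$.
\end{enumerate}
Then every $q$-policy and estimator has $P(B)\ge M^{-\gamma}e^{-(1-\alpha)^2\Gamma k}$.
\end{lemma}

\subsection{Keeping The Trajectory}\label{sec:policy}

The matching policy keeps a weighted list of short orbit segments. Its parameters are a block length $m$ and small constants $\epsilon_1,\gamma$, all independent of $M$.

The \emph{templates} form a maximal $\epsilon_1\delta$-separated subset of $\Omega$ for the metric $\max_{0\le j\le m}\operatorname{dist}(g^jw,g^jw')$. Write $a\to a'$ if $\operatorname{dist}(g^ma,a')\le2\delta$, and let $\deg a\ge1$ count the successors of $a$. The \emph{seeds} are the templates within $2\delta$ of the $\lceil qM^{-2\gamma}\rceil$ pixels of largest $\mu$-mass. Set
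\[
v_0=(\log M)^3/q,\qquad v_1=M^\gamma/q .
\]
Start with weights $V_0=0$. In block $i$, do the following.
\begin{enumerate}
\item At time $im+j$, for $0\le j<m$, read the pixels supporting $F(g^ja)$ for each $a$ with $V_i(a)>0$.
\item Set $Y_i(a)=\min\{1,V_i(a)\mathcal L_i(a)\}$, where
\[
\mathcal L_i(a)=\exp\Bigl(2\theta\Gamma\sum_{0\le j<m}\langle z_{im+j},F(g^ja)\rangle-m\theta^2\Gamma\Bigr).
\]
\item Set $V_{i+1}(a')=v_1 1\{a'\text{ is a seed}\}+\sum_{a\to a'}Y_i(a)/(4\deg a)$.
\item If the total weight exceeds $(\log M)^2$, erase all weights. Otherwise erase those below $v_0$.
\end{enumerate}
At most $q/\log M$ templates have positive weight, so this is a $q$-policy. The factor $\mathcal L_i(a)$ is the likelihood ratio for a signal of amplitude $\theta$, which is the amplitude during the most dangerous burst. The cap at one is a reflecting barrier as in Page's (1954) cumulative sum. It prevents the descendants of the true state from filling the list.

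\subsection{The Threshold}

\begin{theorem}[Proof: See Appendices~\ref{app:converse} and~\ref{app:achieve}]\label{thm:main}
Fix an admissible $\sigma$ and $\epsilon>0$. There is $c>0$ such that the following hold for all large $M$.
\begin{enumerate}
\item[(i)] If $q^\rho\omega(q)\le M^{-\epsilon}$, then every $q$-policy and estimator has $\mathcal R\ge1-M^{-c}$.
\item[(ii)] If $q^\rho\omega(q)\ge M^{\epsilon}$, then at each time $t\ge M^2$ the policy of Section~\ref{sec:policy} reads the entire support of $x_t$ with probability at least $1-M^{-c}$.
\end{enumerate}
\end{theorem}

In case (ii), the unread pixels contain only noise, which can be simulated.

\begin{corollary}[Proof: See Appendix~\ref{app:cor}]\label{cor:record}
In case (ii), fill the unread pixels with fresh noise to form $\tilde z_t$. There is a process $(z_t')$ such that $(x,z')$ has the law of $(x,z)$ and $P(\tilde z_t\ne z_t')\le M^{-c}$ for $t\ge M^2$. Hence any forecasting algorithm with memory $o(M^c)$ has the same long-run expected bounded loss on $\tilde z$ as on the complete record, up to $o(1)$. In particular, $\mathcal R\le C\sigma^2+o(1)$ is attained, with $C$ independent of $\sigma$.
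\end{corollary}

\begin{corollary}[Proof: See Appendix~\ref{app:cor}]\label{cor:exponent}
If $\mu$ is Lebesgue measure and $\sigma$ is admissible, the critical number of measurements is $M^{\theta+o(1)}$. For a hyperbolic automorphism of $\T^2$ and every $\sigma>0$, it is
\[
q_*=M^{\min(1,\,2h\sigma^2)+o(1)} .
\]
\end{corollary}

Without feedback, the sensors must cover a substantial part of the attractor.

\begin{proposition}[Proof: See Appendix~\ref{app:cor}]\label{prop:nonadaptive}
Every nonadaptive $q$-policy and estimator has $\mathcal R\ge1-C\delta-C\sigma^{-1}\sqrt{\omega(q)\log M}$.
\end{proposition}

\section{STATE ESTIMATION WITH FEW MEASUREMENTS}\label{sec:few}

Theorem~\ref{thm:main} rules out a bounded number of sensors at fixed noise. We now show that a logarithmic increase in the signal-to-noise ratio is enough to restore a dimension-free error. The first step is local.

\begin{lemma}[Proof: See Appendix~\ref{app:few}]\label{lem:local}
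Consider a $(\Lambda,r,d)$-regular system with $\sigma\le r$, and put $m=4d$. For each guess $\bar x\in\A$ there are unit vectors $u_1,\dots,u_m$ and an $\A$-valued estimator of $\varphi^{m+1}x$ with the following property. Suppose that $x\in\A$ has $\mathcal E=\|x-\bar x\|\le r$ and that the readings are $\langle u_j,\varphi^jx\rangle+\sigma\zeta_j$. Then the error $\mathcal E^+$ of the estimator satisfies
\[
\mathcal E^+\le\mathcal E/8+C\sigma(1+\|\zeta\|_\infty^2).
\]
Moreover, $\mathcal E^+\le r/8$ if $\sigma\|\zeta\|_\infty\le c$. The constants depend only on $\Lambda,r,d$.
\end{lemma}

\begin{theorem}[Proof: See Appendix~\ref{app:few}]\label{thm:upper}
Consider a $(\Lambda,r,d)$-regular system for which $\A$ is covered by $N\ge2$ balls of radius $r$ centered in $\A$. There is $C=C(\Lambda,r,d)$ such that, if
\[
\sigma^{-2}\ge C\Bigl(1+\frac{\log N}{\log(q+1)}\Bigr),
\]
then some $q$-policy and estimator has $\limsup_t\E\|x_t-\hat x_t\|^2\le C\sigma^2$ for every $x_0\in\A$. Given the complete record and $\sigma^{-2}\ge C$, the same error is attained from the last $C\log(N/\sigma)$ observations.
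\end{theorem}

The pattern model has $N=O(M)$, and there this condition cannot be improved.

\begin{theorem}[Proof: See Appendix~\ref{app:few}]\label{thm:lower}
In every pattern model there is $c>0$ with the following property for large $M$. If $1\le\sigma^{-2}\le c\log M/\log(q+1)$, then every $q$-policy and estimator has $\mathcal R\ge1-M^{-c}$.
\end{theorem}

\section{EXAMPLES}

The cat map $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ has one unstable direction and $h=\log\frac{3+\sqrt5}2\approx0.962$. The critical exponent is about $0.12$ at $\sigma=1/4$ and about $0.48$ at $\sigma=1/2$. A nonadaptive design needs $M^{1-o(1)}$ measurements at either level.

For a nonlinear map, $\theta=2\sigma^2L(\rho)/\rho\ge2h\sigma^2$. As $\sigma\to0$, the ratio $L(\rho)/\rho$ tends to $\lim_k k^{-1}\log\max_\Omega J_k$. The measurement budget is then set by the most unstable orbits, even if they are rarely visited.

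The linear Smale--Williams solenoid with degree two and small contraction rate $a$ has $h=\log2$ and dimension $D=1+\log2/\log(1/a)$. Here $L(\beta)=h\beta$ and $\omega(q)\asymp\min(1,q\delta^D)$. For $2h\sigma^2<1/4$, the threshold is $\delta^{-2Dh\sigma^2+o(1)}$. The fractal dimension of the limit set thus enters through the exponent.

\section{CONCLUSION}

For a chaotic pattern, low intrinsic dimension does not make the measurement budget independent of the ambient dimension. One must pay either a logarithm of the dimension in signal-to-noise ratio or a power of it in sensors, and \eqref{eq:rho} gives the power.

Our converses assume uniform hyperbolicity and a localized pattern. They do not cover the Lorenz flow, and other embeddings can be easier to observe. The exact exponent at large noise is proved only for automorphisms of $\T^2$. For general attractors it remains open.

\section*{References}
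\begingroup\small\parindent0pt\parskip2pt
J.~B. Anderson (1989). Limited search trellis decoding of convolutional codes. \emph{IEEE Trans. Inf. Theory} 35.

E.~Arias-Castro, E.~J. Cand\`es and M.~A. Davenport (2013). On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inf. Theory} 59.

L.~Birg\'e (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.

M.~Bocquet, K.~S. Gurumoorthy, A.~Apte, A.~Carrassi, C.~Grudzien and C.~K.~R.~T. Jones (2017). Degenerate Kalman filter error covariances and their convergence onto the unstable subspace. \emph{SIAM/ASA J. Uncertain. Quantif.} 5.

R.~Bowen (1975). \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}. Springer.

R.~M. Castro and E.~T\'anczos (2019). Are there needles in a moving haystack? Adaptive sensing for detection of dynamically evolving signals. \emph{Bernoulli} 25.

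A.~Dembo and O.~Zeitouni (1998). \emph{Large Deviations Techniques and Applications}. Springer.

I.~Hen and N.~Merhav (2004). On the threshold effect in the estimation of chaotic sequences. \emph{IEEE Trans. Inf. Theory} 50.

B.~R. Hunt and V.~Yu. Kaloshin (1999). Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. \emph{Nonlinearity} 12.

I.~M. Jacobs and E.~R. Berlekamp (1967). A lower bound to the distribution of computation for sequential decoding. \emph{IEEE Trans. Inf. Theory} 13.

S.~Janson (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24.

K.~J.~H. Law, D.~Sanz-Alonso, A.~Shukla and A.~M. Stuart (2016). Filter accuracy for the Lorenz 96 model: fixed versus adaptive observation operators. \emph{Physica D} 325.

M.~Li, F.~Liu, Y.~Xiong, J.~Xu and T.~Liu (2026). Sensing-limited control of noiseless linear systems under nonlinear observations. arXiv:2601.12782.

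E.~McCulloch and A.~Nahum (2026). Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144.

H.~Naumer and F.~Kamalabadi (2023). Dimensionality collapse: optimal measurement selection for low-error infinite-horizon forecasting. \emph{AISTATS}; arXiv:2303.15407.

G.~E. Newstadt, D.~L. Wei and A.~O. Hero (2015). Resource-constrained adaptive search and tracking for sparse dynamic targets. \emph{IEEE Trans. Signal Process.} 63.

E.~Olson (2002). Bouligand dimension and almost Lipschitz embeddings. \emph{Pacific J. Math.} 202.

E.~S. Page (1954). Continuous inspection schemes. \emph{Biometrika} 41.

D.~Paulin, A.~Jasra, D.~Crisan and A.~Beskos (2019). Optimization based methods for partially observed chaotic systems. \emph{Found. Comput. Math.} 19.

Ya.~B. Pesin and Ya.~G. Sinai (1982). Gibbs measures for partially hyperbolic attractors. \emph{Ergodic Theory Dynam. Systems} 2.

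D.~Ruelle (1978). \emph{Thermodynamic Formalism}. Addison-Wesley.

A.~Sahai (2006). Anytime coding on the infinite bandwidth AWGN channel: a sequential semi-orthogonal optimal code. arXiv:cs/0610151.

D.~Sanz-Alonso and A.~M. Stuart (2015). Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems. \emph{SIAM/ASA J. Uncertain. Quantif.} 3.

A.~Trevisan and F.~Uboldi (2004). Assimilation of standard and targeted observations within the unstable subspace of the observation--analysis--forecast cycle system. \emph{J. Atmos. Sci.} 61.

K.~Sh. Zigangirov and R.~Johannesson (1996). On the theory of list decoding of convolutional codes. \emph{Probl. Inf. Transm.} 32.
\par\endgroup

\appendix
\section*{APPENDIX}
Appendix~\ref{app:facts} states the classical facts that we use. Appendix~\ref{app:three} proves the results of Section~\ref{sec:threshold}, and Appendix~\ref{app:few} proves those of Section~\ref{sec:few}.

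\section{BACKGROUND}\label{app:facts}

\paragraph{Hyperbolic Attractors}
Code orbits by a Markov partition of small diameter, and let $\F_t$ be generated by the symbols at times at most $t$. The following facts are standard (Bowen, 1975; Ruelle, 1978; Pesin and Sinai, 1982). They hold for some $r_0>0$ and $n_0$.
\begin{enumerate}
\item[(H1)] Unstable leaves lie in $\Omega$. In a leaf ball of radius $\varrho\le10r_0$, leaf and ambient distances are comparable, and the leaf volume is $\asymp\varrho^{d_u}$. If $g^kw$ and $g^kw'$ lie in one such ball, then $J_k(w)\asymp J_k(w')$.
\item[(H2)] Given $\F_0$, the point $w_0$ has density $\asymp1$ with respect to leaf volume on its plaque. Each plaque has bounded diameter and contains a leaf ball of radius $r_0$.
\item[(H3)] If two orbits share their symbols at times $-k,\dots,k$, their distance at time $0$ is at most $Ce^{-ck}$. If $E$ depends only on symbols at times at least $t+n_0$, then $\mu(E\mid\F_t)\asymp\mu(E)$.
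\item[(H4)] On a cylinder fixing the symbols at times $0,\dots,k$, the function $J_k$ is comparable to the reciprocal of the mass of the cylinder. For each real $\beta$, $\int J_k^\beta d\mu\asymp e^{kL(\beta)}$. The function $L$ is convex and differentiable, and $L'(0)=h\ge d_u\log b_-$.
\end{enumerate}
Restricting the integral in (H4) to one cylinder gives
\begin{equation}\label{eq:max}
\max_\Omega J_k\le Ce^{kL(\beta)/(\beta-1)}\qquad(\beta>1).
\end{equation}
Let $\nu$ be uniform on the ball in (H2) with its radius halved. This smaller ball contains an atom of $\F_{n_1}$ for a fixed $n_1$. So (H3) and (H4) give $\int J_k^\beta d\nu\asymp e^{kL(\beta)}$, uniformly over plaques. Put $\chi=L'(\rho)$. The G\"artner--Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) applies along any sequence of plaques. It gives, for every $\eta>0$ and all large $k$, uniformly over plaques,
\begin{equation}\label{eq:ld}
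\nu\{J_k\ge e^{k(\chi-\eta)}\}\ge e^{-k(\rho\chi-L(\rho)+\eta)} .
\end{equation}
By (H3) and \eqref{eq:F}, we can take $C_0$ large enough that $n$ has two properties.
\begin{enumerate}
\item[(N1)] Orbits sharing their symbols at times $t-n,\dots,t+n$ are within $\delta$ at time $t$.
\item[(N2)] Orbits in one atom of $\F_{t+n}$ satisfy $\sum_{j\le t}\|x_j-x_j'\|^2\le M^{-6}$.
\end{enumerate}

\paragraph{Replacing The Signal}
We often feed the policy $x_j'+\sigma\xi_j$ in place of $z_j$, where $x_j'$ is a function of the trajectory. The skill is still computed from the true $x_j$. Let $P'$ be the resulting joint law of the trajectory, the policy's randomness and the readings. The chain rule gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(P'\|P)=\Gamma\,\E'\sum_j\|U_j^\top(x_j-x_j')\|^2 .
\end{equation}
By (N2) and Pinsker's inequality, we can make the signals up to time $t$ measurable for $\F_{t+n}$ at a cost of $M^{-3}/\sigma$ in total variation. To do so, use one representative orbit in each atom. We call this \emph{freezing} the signals.

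\section{PROOFS FOR SECTION \ref{sec:threshold}}\label{app:three}

\subsection{Capture, Spreading And Repeated Escape}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:capture}]
Column $i$ of $\Pi$ has squared norm $\Pi_{ii}$, and $F$ has boundedly many nonzero entries. Hence $\|\Pi F\|^2\le C\sum_i\Pi_{ii}F_i^2$. Since $0\le\Pi_{ii}\le1$ and $\sum_i\Pi_{ii}\le q+1$, the integral is at most $C$ times the sum of the $q+1$ largest values of $\int F_i^2d\nu$. That sum is at most $\omega_\nu(Cq)\le C\omega_\nu(q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Call the disc $D$. By (H1), a pixel meets a leaf ball of radius at most $r_0$ in volume at most $C\delta^{d_u}$. If $b_+^j\delta\le c_0$, then $g^jD$ lies in one such ball. Pulling back and dividing by the volume of $D$ proves the second bound.

For the first, let $\varrho=\min(r_0,b_-^j\delta)$, and take a maximal subset of $g^jD$ that is $\varrho$-separated in the leaf. The balls of radius $\varrho$ about its points cover $g^jD$. Each meets the pixel in at most $C(\delta/\varrho)^{d_u}$ times the volume of the concentric ball of radius $\varrho/2$. By (H1), this comparison survives pulling back by $g^j$. The smaller balls are disjoint, and their preimages lie within leaf distance $C\delta$ of $w^0$. Summing gives $Q_j\le C(\delta/\varrho)^{d_u}$.
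\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:renewal}]
Let $B_t=\{\sum_{j=1}^Ts_{t+n+j}\le5n\}$. On any interval of $T$ consecutive times,
\begin{equation}\label{eq:count}
\sum_t s_t1_{B_t}\le6n+1 .
\end{equation}
Indeed, from the first time at which $B_t$ holds, the total skill in the rest of the interval is at most $1+n+5n$.

Now fix $t$ and freeze the signals up to time $t$. Condition on $\F_{t+n}$ and on the policy's history through time $t$, including $e_t$. Under the frozen law, $w_{t+n}$ still has its plaque law. The continuation is a policy that starts observing before time $t+n$, so $B_t$ has conditional probability at least $p$. By (N2), $s_t$ is within $2M^{-3}$ of a quantity determined by the conditioning. Undoing the freezing gives
\[
\E[s_t1_{B_t}]\ge p\,\E s_t-CM^{-2}.
\]
Average over $t$, and use \eqref{eq:count} and $T\le M$.
\end{proof}

\subsection{The Probability Of An Escape}\label{app:escape}

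\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Call the disc $D$. We may assume $T>4n$, since otherwise $B$ always holds. In addition to the true law $P$, define two laws by their signals:
\[
\begin{array}{c|ccc}
 & j\le0 & 1\le j\le k & j>k\\ \hline
P^\dagger & x_j & \alpha x_j & 0\\
P^0 & F(g^jw^0) & 0 & 0
\end{array}
\]
Each is a joint law of $w_0$, the policy's randomness, the complete vectors $z_j$ for $j\le k$, and the readings for $k<j\le T$. Backward contraction gives
\begin{equation}\label{eq:past}
\|x_j-F(g^jw^0)\|\le Cb_-^{\,j}\qquad(j\le0).
\end{equation}
Let $\Pi_j$ project onto the span of $e_j$ and the columns of $U_j$. The event
\[
G=\Bigl\{\textstyle\sum_{k<j\le T}\|\Pi_jx_j\|^2\le1\Bigr\}
\]
is contained in $B$. Steps 1 and 2 show that $P^\dagger(G)\to1$, and Step 3 returns to $P$. All estimates are uniform in the policy and the disc.

\emph{Step 1(a): times $k<j\le4n$ under hypothesis (a).}
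If $b_+^j\delta\le c_0$, Lemma~\ref{lem:spread} gives $Q_j\le C/J_j(w^0)\le C/J_k(w^0)$. Otherwise its first bound gives $Q_j\le C\delta^\kappa$. Under $P^0$, the projection $\Pi_j$ is independent of $w_0$. Let $A$ be the event that $\sum_{k<j\le4n}\|\Pi_jx_j\|^2>1/2$. Lemma~\ref{lem:capture} and Markov's inequality give
\[
P^0(A)\le CnM^{-3\gamma}e^{-\alpha^2\Gamma k}.
\]
Under $P^\dagger$ and given $w_0$, the variable $\log(dP^\dagger/dP^0)$ is Gaussian. By \eqref{eq:past}, its mean is at most $\alpha^2\Gamma k+C$, and its variance is $O(\log M)$. Thus
\[
P^\dagger(A)\le e^{\alpha^2\Gamma k}M^\gamma P^0(A)+o(1)=o(1).
\]

\emph{Step 1(b): the same times under hypothesis (b).}
The burst may now be long enough for different orbits to meet again, so we count such meetings. Fix $j\in(k,4n]$. Write a competing point of $D$ as $w'=w_0+\eta e^u$, where $e^u$ is a unit unstable eigenvector and $|\eta|\le2\delta$. Call a time $i\in[0,j]$ \emph{close} if $g^i(\eta e^u)\in\R^2$ is within $C_2\delta$ of a lattice point $\ell_i$, in the maximum norm of the eigenbasis. Take $C_2$ so large that at all other times $g^iw'$ and $w_i$ lie in different pixels, and $x_i'=F(g^iw')$ and $x_i$ have disjoint supports. Time $0$ is close, with $\ell_0=0$.

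Within a run of close times we have $\ell_{i+1}=g\ell_i$. The offsets from these lattice points follow the linear hyperbolic map and stay below $C_2\delta$. Therefore $\sum\|x_i'-x_i\|\le C$ over each run.

Suppose that one run ends at $i$ and the next begins at $i'$. Then $\ell_{i'}\ne g^{i'-i}\ell_i$, because otherwise all times between them would be close. Both points lie within $C\delta$ of the line $\R e^u$, and they are within $Ce^{h(i'-i)}\delta$ of each other. The slope of that line is a quadratic irrational, so distinct lattice points in this strip are at least $c/\delta$ apart. There are therefore at most $Ce^{h(i'-i)}/M$ choices of $\ell_{i'}$. In particular, $i'-i\ge c\log M$. So there are boundedly many runs, and $(\log M)^{O(1)}$ possible sets of close times.

If $j$ is close, then $\ell_j$ confines $\eta$ to an interval of length $C\delta e^{-hj}$. Consider a possible set of close times that contains $j$ and has $l$ elements and $f$ gaps. Multiplying the counts above shows that it arises for a fraction at most
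\begin{equation}\label{eq:runs}
CM^{-f}e^{-hl}
\end{equation}
of the points $w'\in D$.

Let $\mathcal W(w')$ be the likelihood ratio of $(z_i)_{i\le k}$ under $P^\dagger$ with initial point $w'$, relative to $P^0$. Its average $Z$ over $D$ is the likelihood ratio of the data. Hence $P^\dagger(Z<M^{-\gamma/2})\le M^{-\gamma/2}$. The factor of $\mathcal W(w')$ at a time $1\le i\le k$ is $\exp(2\alpha\Gamma\langle z_i,x_i'\rangle-\alpha^2\Gamma)$. Given $w_0$, the factors at times that are not close are independent and have mean one.

Let $\zeta_i$ be the norm of $\xi_i$ on the boundedly many pixels within $C\delta$ of $w_i$. At a close time,
\[
\langle z_i,x_i'\rangle\le\alpha+\sigma\langle\xi_i,x_i\rangle+\sigma\zeta_i\|x_i'-x_i\| .
\]
With probability $1-o(1)$, the following quantities are all at most $(\log M)^{2/3}$: the sums of $\langle\xi_i,x_i\rangle$ over subintervals of $[1,k]$, the $\zeta_i$ for $1\le i\le k$, and $\sum_{i\le0}e^{hi}\zeta_i$. On this event, uniformly in $w'$, the factors at close times and at times $i\le0$ have product at most $M^{o(1)}e^{\alpha^2\Gamma\min(l,k)}$.

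Hypothesis (b) implies $\alpha^2\Gamma<h$, and $f=0$ implies $l>k$. By \eqref{eq:runs}, the average of $\mathcal W(w')1\{j\text{ is close}\}$ over $D$ has expectation, on this event, at most
\[
M^{o(1)}\bigl(e^{-(h-\alpha^2\Gamma)k}+M^{-1}\bigr)\le M^{-3\gamma+o(1)}/q .
\]
Apply Markov's inequality and divide by $Z$. With probability $1-o(1)$, for all $j\in(k,4n]$ the pixel containing $w_j$ has posterior mass at most $M^{-\gamma}/q$, given $(z_i)_{i\le k}$. Given these vectors, $\Pi_j$ is independent of $w_0$. Apply Lemma~\ref{lem:capture} to the posterior restricted to pixels of mass at most $M^{-\gamma}/q$. With $A$ as in Step 1(a), we obtain $P^\dagger(A)\le CnM^{-\gamma}+o(1)=o(1)$.

\emph{Step 2: times $4n<j\le T$.}
The atoms of $\F_{2n}$ that meet $D$ lie within leaf distance $C\delta$ of $w^0$. By (H2), the uniform law on $D$ is at most $C$ times a mixture of the conditional laws on these atoms. It suffices to treat one such conditional law.

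Freeze the signals up to time $k\le n$. Every $\Pi_j$ is then independent of $w_0$. For a union $S$ of pixels, cover $\{w_j\in S\}$ by the cylinders on times $j-n,\dots,j+n$ that meet it. By (N1) and (H3), its conditional probability is at most $C$ times the $\mu$-mass of the $\delta$-neighborhood of $S$. Lemma~\ref{lem:capture} gives $\E\|\Pi_jx_j\|^2\le C\omega(q)$. Hence the sum over $4n<j\le T$ exceeds $1/2$ with probability at most $CT\omega(q)+o(1)=o(1)$. Together with Step 1, this proves $P^\dagger(G)\to1$.

\emph{Step 3: change of measure.}
Under $P^\dagger$,
\[
\log\frac{dP}{dP^\dagger}=N_1-(1-\alpha)^2\Gamma k+N_2-\Gamma\sum_{k<j\le T}\|U_j^\top x_j\|^2 .
\]
Here $N_1$ is a centered Gaussian of variance $O(\log M)$. Given $w_0$, the term $N_2$ is a martingale with predictable variation $2\Gamma\sum\|U_j^\top x_j\|^2$. On $G$, it agrees with the martingale stopped before this variation exceeds $2\Gamma$. By Chebyshev's inequality, with $P^\dagger$-probability $1-o(1)$ both $G$ and $N_1+N_2\ge-\frac\gamma2\log M$ hold. Integrating the likelihood ratio over this event proves the lemma.
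\end{proof}

\subsection{The Converse}\label{app:converse}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Since $\omega(q)\ge q/M$, the hypothesis implies $q\le M^\theta$. Convexity gives $\chi\ge L(\rho)/\rho=\theta\Gamma$, so $\chi-\theta^2\Gamma\ge(1-\theta)\chi$. For a small $\gamma<\epsilon$, take
\[
\alpha=\theta,\qquad k=\Bigl\lceil\frac{\log(qM^{4\gamma})}{\chi-\theta^2\Gamma}\Bigr\rceil,\qquad T=\Bigl\lfloor\frac{M^{-\gamma}}{\omega(q)}\Bigr\rfloor .
\]
Then $1\le T\le M$ and $k\asymp\log M$, and $k\le n$ if $C_0$ is large.

In any plaque, let $E$ be the set where $J_k\ge e^{k\chi}M^{-\gamma}$ within the support of $\nu$. By \eqref{eq:ld}, it has mass at least $cM^{-\gamma}e^{-k(\rho\chi-L(\rho))}$. Take a maximal $2\delta$-separated subset of $E$. The $\delta$-discs about its points are disjoint, lie in the plaque, and have total mass at least $c$ times that of $E$. Their centers satisfy $J_k\ge qM^{3\gamma}e^{\theta^2\Gamma k}$.

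Lemma~\ref{lem:escape} applies to each of these discs. For an automorphism we have $\chi=h$, and (b) holds once $\theta+3\gamma\le1$. Otherwise $\theta/(1-\theta)=1/\rho<\kappa/K$. For small $\gamma$ this gives
\[
e^{k\chi}\le CM^{(\theta+4\gamma)/(1-\theta)}\le\delta^{-(1-c)\kappa}.
\]
Since $\chi\ge\kappa\log b_+$, we also have $b_+^k\le\delta^{-(1-c)}$. Thus (a) holds.

By \eqref{eq:rho}, $L(\rho)=(1-\theta)\Gamma$ and $\rho\theta=1-\theta$. Hence
\[
\rho\chi-L(\rho)+(1-\theta)^2\Gamma=\rho(\chi-\theta^2\Gamma).
\]
Summing over the discs shows that, under every plaque law,
\[
P(B)\ge cM^{-2\gamma}e^{-k\rho(\chi-\theta^2\Gamma)}\ge cq^{-\rho}M^{-(2+4\rho)\gamma}.
\]
Lemma~\ref{lem:renewal} now gives $1-\mathcal R\le Cn\,q^\rho\omega(q)M^{(3+4\rho)\gamma}$. This is at most $M^{-\epsilon/2}$ for small $\gamma$.
\end{proof}

\subsection{Analysis Of The Policy}\label{app:achieve}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
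We may assume $\epsilon\le\min(1,\rho)$. Put $\gamma=\epsilon/(12(1+\rho))$, so that $q\ge M^{\epsilon/\rho}\ge M^{12\gamma}$. The constants $\epsilon_1$ and $m$ are chosen in Step 2. Once they are fixed, any ball of radius $O(\delta)$ contains boundedly many templates. In particular, degrees are bounded, and the seeds add total weight $O(M^{-\gamma})\le1$ per block. For the analysis, we define $\mathcal L_i(a)$ for every template from the complete record.

\emph{Step 1: the list rarely overflows.}
Let $\Phi_i$ be the total weight before erasure. Condition on the trajectory and on the earlier blocks. Two orbit segments \emph{overlap} if their patterns share a pixel at some time in the block. Each template overlaps boundedly many others, and boundedly many overlap the true segment. The latter contribute at most $C$ to $\sum_aY_i(a)$, because of the cap.

For every other template, $\E\mathcal L_i(a)=1$. Since $0\le Y_i(a)\le1$, this gives $\E e^{Y_i(a)}\le e^{2V_i(a)}$. Color these templates with a bounded number $\Delta$ of colors so that no two of the same color overlap. The variables within a color class are independent. H\"older's inequality across the classes, as in Janson (2004), gives
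\[
\E\exp\Bigl(\Delta^{-1}\sum_aY_i(a)\Bigr)\le Ce^{2\Phi_i/\Delta}.
\]
Now $\Phi_{i+1}\le1+\frac14\sum_aY_i(a)$. Removing the conditioning yields $\E e^{4\Phi_{i+1}/\Delta}\le C(\E e^{4\Phi_i/\Delta})^{1/2}$, so these moments are bounded. The probability of an overflow in a given block is therefore at most $Ce^{-c(\log M)^2}$.

\emph{Step 2: the true weight rarely falls far.}
Let $a_i^*$ be a template within $\epsilon_1\delta$ of $w_{im}$ in the template metric. Then $a_i^*\to a_{i+1}^*$. Put $R_i=\mathcal L_i(a_i^*)/(4\deg a_i^*)$. Before erasure,
\begin{equation}\label{eq:weight}
V_{i+1}(a_{i+1}^*)\ge\min\{c,V_i(a_i^*)R_i\}.
\end{equation}

For small $\delta$, linearization shows that the ball of radius $\epsilon_1\delta/2$ about a template $a$, in the template metric, contains
\[
a+\{v^s+v^u:\ \|v^s\|\le c\epsilon_1\delta,\ \|Dg^mv^u\|\le c\epsilon_1\delta\}.
\]
Here $v^s$ and $v^u$ are stable and unstable vectors, and $c$ is independent of $m$. This set has volume at least $c(\epsilon_1\delta)^K/J_m(a)$. For the successors of $a_i^*$, these balls are disjoint and lie within $4\delta$ of $w_{(i+1)m}$. By continuity of $J_m$,
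\[
4\deg a_i^*\le C_1J_m(w_{(i+1)m}),
\]
where $C_1$ depends on $\epsilon_1$ but not on $m$.

Given the trajectory, the variables $\log\mathcal L_i(a_i^*)$ are independent Gaussians with variance $2m\theta^2\Gamma$. By \eqref{eq:F}, their means are at least $m\theta\Gamma(2-C_F^2\epsilon_1^2-\theta)$. So for $\beta>0$ and any $l$ consecutive blocks starting with block $i$,
\begin{equation}\label{eq:moment}
\E\Bigl[\prod R^{-\beta}\Bigm|w_0\Bigr]\le C_1^{\beta l}J_{lm}(w_{(i+1)m})^\beta
\exp\bigl\{-lm\beta\theta\Gamma\bigl(2-C_F^2\epsilon_1^2-\theta(1+\beta)\bigr)\bigr\}.
\end{equation}
Set $\beta_1=\rho-\epsilon/4$. Then $L(\beta_1)\le\beta_1\theta\Gamma$ by convexity, while $2-\theta(1+\beta_1)>1$. If $\rho>3$, we also have
\[
\frac{L(\rho)}{\rho-1}<\frac{2L(\rho)}{\rho+1}=\theta\Gamma(2-2\theta).
\]
Choose $\epsilon_1$ small enough to preserve these strict inequalities, and then $m$ large enough to absorb $C_1$. By (H4), \eqref{eq:max} and \eqref{eq:moment},
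\begin{equation}\label{eq:two}
\E\prod R^{-\beta_1}\le Ce^{-l},\qquad
\sup_{w_0}\E\Bigl[\prod R^{-\beta_0}\Bigm|w_0\Bigr]\le Ce^{-l},
\end{equation}
with $\beta_0=1$. For an automorphism, $J_k=e^{hk}$ is constant, so \eqref{eq:two} holds with $\beta_0=\beta_1$ for every $\rho>0$.

\emph{Step 3: the true state was seeded recently.}
Let $i$ be the block containing $t\ge M^2$, and let $I=\lceil M^{3\gamma}/\omega(q)\rceil<i$. The union $S$ of the pixels used to define the seeds has $\mu(S)\ge M^{-2\gamma}\omega(q)$. At every $3n$-th block start $t'$, consider the event that the cylinder on times $t'-n,\dots,t'+n$ meets $\{w_{t'}\in S\}$. By (H3), it has conditional probability at least $c\mu(S)$, given the earlier such events. By (N1), it makes the true template a seed. Hence some block $i_0\in[i-I,i]$ has a true seed, except with probability $\exp(-cM^\gamma/n)$. We take the first such block, which is a function of the trajectory.

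Suppose there is no overflow in these blocks. If the true weight is erased between $i_0$ and $i$, then iterating \eqref{eq:weight} up to the first erasure shows that one of two events occurs:
\begin{itemize}
\item a product of consecutive $R_j$ starting at $i_0$ is below $v_0/v_1$;
\item a product of consecutive $R_j$ starting in $[i-I,i]$ is below $Cv_0$.
\end{itemize}
By the second bound in \eqref{eq:two}, the first event has probability at most $C(v_0/v_1)^{\beta_0}=M^{-\gamma\beta_0+o(1)}$. By the first bound, the second event has probability at most
\[
CIv_0^{\beta_1}\le\frac{M^{3\gamma+\epsilon/4+o(1)}}{q^\rho\omega(q)}\le M^{-\epsilon/2+o(1)} .
\]
Thus $V_i(a_i^*)>0$ with probability at least $1-M^{-c}$.

It remains to pass from the template to the state. In step 1 of the policy we read, as the pixels supporting $F(g^ja)$, all pixels within $(C_F+1)\delta$ of $g^ja$. This is a bounded number per template, so the budget is respected. For $a=a_i^*$, these pixels include the support of $x_t$.
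\end{proof}

\subsection{Consequences}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:record}]
Let $\xi_t'$ equal $\xi_t$ on the pixels that are read and the fresh standardized noise elsewhere. The pixels are chosen before $\xi_t$ is drawn. So the $\xi_t'$ are independent standard Gaussian vectors, independent of the trajectory. The vector $z_t'=x_t+\sigma\xi_t'$ equals $\tilde z_t$ whenever the support of $x_t$ is read. A union bound over the memory window proves the second claim. The last claim follows from the finite-memory estimator of Theorem~\ref{thm:upper} when $\sigma$ is small, and from the zero forecast otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
For Lebesgue measure, $q^\rho\omega(q)=q^{1/\theta}/M$. For an automorphism, $L(\beta)=h\beta$, so $\theta=2h\sigma^2$ when this is less than one. Suppose instead that $2h\sigma^2\ge1$ and $q\le M^{1-\epsilon}$. Apply the converse at the smaller noise level $\sigma'$ with $2h\sigma'^2=1-\epsilon/2$. This suffices, because a policy can add independent noise to its readings.
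\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonadaptive}]
Fix $t$. Freeze the signals up to time $t-n$, and replace the next $n$ signals by zero. Since $U_j$ is independent of the trajectory, Lemma~\ref{lem:capture} gives $\E\|U_j^\top x_j\|^2\le C\omega(q)$. By \eqref{eq:kl} and Pinsker's inequality, the total variation cost is at most $C\sigma^{-1}\sqrt{n\omega(q)}$. Under the new law, $e_t$ is independent of $w_t$ given $\F_t$. A plaque law gives each pixel mass at most $C\delta$, so Lemma~\ref{lem:capture} bounds the expected skill by $C\delta$.
\end{proof}

\section{PROOFS FOR SECTION \ref{sec:few}}\label{app:few}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We sum random functionals over scales, as in Hunt and Kaloshin (1999) and Olson (2002). Let $\varrho_i=2^{-i}r$ for $0\le i\le I$, where $\varrho_I\in[\sigma,2\sigma)$. Put
\[
A_i=\A\cap B(\bar x,\varrho_i),\qquad \epsilon=\Lambda^{-m-1}/32,\qquad \tau_0=1,\qquad \tau_i=(\sigma/\varrho_i)^{1/8}\quad(i\ge1).
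\]
Then $\sum_i\tau_i\le C$. We claim that there are a constant $\eta>0$ and unit vectors $u_j$ such that, for every $i$,
\begin{equation}\label{eq:sep}
x,x'\in A_i,\quad\|x-x'\|\ge\epsilon\varrho_i\quad\Longrightarrow\quad
\max_{1\le j\le m}|\langle u_j,\varphi^jx-\varphi^jx'\rangle|\ge\eta\tau_i^4\varrho_i .
\end{equation}

Let $H_{ij}$ be the span of the image under $\varphi^j$ of a maximal $\epsilon\Lambda^{-2m}\varrho_i/8$-separated subset of $A_i$. Its dimension is bounded. Let $G_{ij}$ be independent standard Gaussian vectors in $H_{ij}$, and set $G_j=\sum_i\tau_iG_{ij}$. For some constant $C_3$, all $\|G_j\|\le C_3$ with probability at least $1/2$.

If $x,x'\in A_i$ are at least $\epsilon\varrho_i/2$ apart, the projection of $\varphi^jx-\varphi^jx'$ on $H_{ij}$ has norm at least $\epsilon\Lambda^{-m}\varrho_i/4$. So the $m$ variables $\langle G_j,\varphi^jx-\varphi^jx'\rangle$ are independent Gaussians with standard deviation at least $c\tau_i\varrho_i$.

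Put $\eta_i=\eta\tau_i^4$, and take an $\eta_i\varrho_i$-net of $A_i$ with at most $(2/\eta_i)^d$ points. The probability that some such separated pair in the net has all $m$ variables below $3C_3\Lambda^m\eta_i\varrho_i$ in absolute value is at most
\[
(2/\eta_i)^{2d}(C\eta_i/\tau_i)^{4d}\le C\eta^{2d}\tau_i^{4d}.
\]
For small $\eta$, these probabilities sum to less than $1/2$. Choose an outcome that avoids all the bad events, and normalize the $G_j$. Rounding a pair to the net changes each inner product by at most $2\Lambda^m\eta_i\varrho_i$. This proves \eqref{eq:sep}.

Let $x'\in A_0$ minimize the largest residual, and output $\varphi^{m+1}x'$. The maximum in \eqref{eq:sep} for the pair $x,x'$ is at most $2\sigma\|\zeta\|_\infty$. Write $\mathcal E'=\|x-x'\|$, and take the largest $i$ with $x,x'\in A_i$. Then $\varrho_i\le2(\mathcal E+\mathcal E'+\sigma)$.

If $\mathcal E'<\epsilon\varrho_i$, it follows that $\mathcal E'\le4\epsilon(\mathcal E+\sigma)$. Otherwise \eqref{eq:sep} gives $\eta\sqrt{\sigma\varrho_i}\le2\sigma\|\zeta\|_\infty$, so $\mathcal E'\le2\varrho_i\le C\sigma\|\zeta\|_\infty^2$. Finally, if $2\sigma\|\zeta\|_\infty<\eta r$, then \eqref{eq:sep} with $i=0$ gives $\mathcal E'<\epsilon r$. Multiplying by $\Lambda^{m+1}$ proves both assertions.
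\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use blocks of $m+1$ steps. In the first step the current guess is checked and possibly replaced. In the remaining steps one sensor carries out Lemma~\ref{lem:local}. Estimates within a block are obtained by advancing its initial guess. It therefore suffices to bound the error $\mathcal E_i$ at the start of block $i$. The check depends on whether $q$ exceeds a large constant $q_0$.

\emph{Case $q\le q_0$.}
Draw a challenger uniformly from an $r/8$-net of $\A$ with $N'\le CN$ points. If it is within $r/2$ of the guess, keep the guess. Otherwise measure along their difference, and keep the point whose predicted reading is nearer to the actual one.

Call a block \emph{quiet} if all its measurement errors are below a sufficiently small constant. The scalar noises are independent Gaussians under any policy. So a block fails to be quiet with probability $p\le Ce^{-c/\sigma^2}$, independently of the past and of the challenger.

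In a quiet block, a guess with $\mathcal E_i\le r/8$ is retained. If instead the challenger is within $r/8$ of the state, the error after the check is at most $5r/8$. In either case $\mathcal E_{i+1}\le r/8$. Thus $\pi_i=P(\mathcal E_i>r/8)$ satisfies
\[
\pi_{i+1}\le(1-1/N')\pi_i+p,\qquad
\E\mathcal E_{i+1}^2\le\tfrac1{32}\E\mathcal E_i^2+C\sigma^2+4(\pi_i+p).
\]
The limiting error is at most $C\sigma^2+CNe^{-c/\sigma^2}$, which is at most $C\sigma^2$ under the hypothesis.

\emph{Case $q>q_0$.}
The other $q-1$ sensors produce a coarse estimate by pairwise tests, in the manner of Birg\'e (2006). Take a maximal $\ell$-separated subset of $\A$, where $\ell=r/(20\Lambda)$. It has $N'\le CN$ points. A \emph{path} is a sequence in this net with $\|\varphi a_j-a_{j+1}\|\le2\Lambda\ell$. The net points $a_j^*$ nearest to $x_j$ form a path. Call two net points \emph{near} if they are within $4\ell$. Each point has at most $\Delta$ successors and at most $\Delta$ near points, for a constant $\Delta\ge2$. Let $k=\lfloor\log q/(2\log\Delta)\rfloor$.

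At time $t$ we measure the projection onto the span of a set $S_t$ of net points, defined below. A path on the window $(t-k,t]$ is \emph{monitored} if $a_j\in S_j$ throughout. For monitored paths $a,b$, let $\tau(a,b)$ be the number of final consecutive times at which they are not near. If $\tau(a,b)\ge1$, say that $b$ \emph{beats} $a$ when $\sum\|z_j-b_j\|^2\le\sum\|z_j-a_j\|^2$ over those times. The readings determine this comparison. The \emph{defect} of $a$ is the largest $\tau(a,b)$ over paths $b$ that beat it, or zero if there are none. Let $\hat a$ be a monitored path of least defect, if one exists.

At each time, also draw a uniformly random net point as a seed. Let $S_{t+1}$ consist of the endpoints of all paths that start, at some time $j\in(t-k,t]$, either near $\hat a_j$ or at the seed of time $j$. Then $|S_{t+1}|\le2k\Delta^{k+1}\le q-1$.

Suppose that $a^*$ is monitored. If $\tau(\hat a,a^*)\ge1$, one of the two paths beats the other. So $\tau(\hat a,a^*)$ is at most the defect of $a^*$. A defect below $k$ therefore implies $a_{t+1}^*\in S_{t+1}$, and a defect of zero implies $\|\hat a_t-x_t\|\le5\ell\le r/4$.

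At the times of a comparison, $\|x_j-a_j^*\|\le\|b_j-a_j^*\|/4$. A fixed segment of length $\tau$ therefore beats $a^*$ with probability at most
\[
\exp\Bigl(-\sum\|b_j-a_j^*\|^2/(32\sigma^2)\Bigr)\le e^{-c\tau/\sigma^2}.
\]
For $\tau<k$, the competing segment continues a point near $a_{t-\tau}^*$, so it belongs to a fixed family of size at most $\Delta^{\tau+1}$. For $\tau=k$, it belongs to a family of size at most $q\Delta^k$ that is determined before the noise in the window is drawn. Hence the probability that $a^*$ is monitored with positive defect is at most $Ce^{-c/\sigma^2}$. The probability that it is monitored with defect $k$ is at most $q^{-c/\sigma^2}$.

A correct seed makes $a^*$ monitored $k$ steps later, and it stays monitored until its defect equals $k$. For large $t$ and $I=\lceil N'/\sigma^2\rceil$, it is therefore unmonitored with probability at most
\[
(1-1/N')^I+Iq^{-c/\sigma^2}\le C\sigma^2 .
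\]
Thus $\|\hat a_t-x_t\|\le r/4$ with probability at least $1-C\sigma^2$.

The check replaces the guess by $\hat a_t$ when they are more than $r/2$ apart. If $\|\hat a_t-x_t\|\le r/4$, the error after the check is at most $\min(\mathcal E_i,3r/4)$. Lemma~\ref{lem:local} then gives $\E\mathcal E_{i+1}^2\le\E\mathcal E_i^2/32+C\sigma^2$, as required.

\emph{Complete record.}
Let $S_t$ be the entire net and $k=\lceil\log(N'+1)\rceil$. The true path is always monitored. The same union bound applies with $N'$ in place of $q$. Starting from any guess, $O(\log(1/\sigma))$ blocks reduce the mean squared error to $C\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For small $c$, the hypothesis gives $q\le\delta^{-1/2}$ and $\sigma\ge1/M$. Put $T=\lfloor1/(q\delta)\rfloor$. Let $w_0$ be uniform on a $\delta$-disc, and use the law $P^0$ of Appendix~\ref{app:escape}, retaining only the readings. Under $P^0$, the policy is independent of $w_0$. Lemma~\ref{lem:spread} gives $Q_j\le C(b_-^{-j}+\delta)$. By \eqref{eq:kl}, \eqref{eq:past} and Lemma~\ref{lem:capture},
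\[
\mathrm{KL}(P^0\|P)\le\Gamma\Bigl(C+\sum_{j=1}^T\min(1,CqQ_j)\Bigr)\le C\sigma^{-2}\log(q+1).
\]
Similarly, $\E^0\sum_{j=1}^Ts_j\le C\sum_{j=1}^TQ_j\le C$, so $P^0(B)\ge1/2$. Data processing gives
\[
\mathrm{KL}(P^0\|P)\ge P^0(B)\log\frac1{P(B)}-\log2 .
\]
Therefore $P(B)\ge\frac14(q+1)^{-C/\sigma^2}$. By (H2), disjoint $\delta$-discs carry a fixed fraction of the mass of every plaque. Lemma~\ref{lem:renewal} now gives
\[
1-\mathcal R\le Cnq\delta(q+1)^{C/\sigma^2}.
\]
Since $\delta=M^{-1/K}$, this is at most $M^{-c}$ when $c$ is small.
\end{proof}

\end{document}
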